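\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Elliptical Lag-Windows and Radial Multilinear Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elliptical kernel for $k^{\text{th}}$-order spectra is a function $h$ of the quadratic form preserved by the symmetric group. Call it stable if its estimator, formed from circular sample cumulants, is controlled by the $k^{\text{th}}$ absolute sample moment. For $k\ge5$ and continuous, compactly supported $h$, stability is shown to hold exactly when the rescaled dyadic pieces of $h$ have Fourier transforms that are uniformly $O(|\tau|^{1-k/2})$. Otherwise, at any large fixed bandwidth, the estimate at the origin is almost surely unbounded for some bounded mixing series. The generalized Gabr-Rao optimal kernel is stable if and only if $k\le6$. These results follow from a necessary and sufficient condition for a radial $k$-linear Fourier multiplier on $\bR^n$ to map $L^{p_1}\times\cdots\times L^{p_k}$ into $L^1$. The condition applies when $\sum1/p_j=1$ and each $p_j$ is finite and exceeds an explicit number $q_n\le14/3$.
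\end{abstract}

\section{Introduction}

A kernel for estimating $k^{\text{th}}$-order spectra should share the $k!$ symmetries of the auto-cumulant function. Berg \cite{Berg} described these symmetries by a representation of $S_k$, and used it to extend the optimal bispectral kernel of Gabr and Rao \cite{RaoGabr} to every order. Up to scale, the result is
\[
\Lambda_{\text{opt}}(\bm\omega)=(1-\omega_1^2-\cdots-\omega_k^2)_+,\qquad \omega_1+\cdots+\omega_k=0 .
\]
It has the least $L^2$ norm among nonnegative symmetric kernels with the same integral and second moments. This criterion comes from the usual asymptotic theory \cite{BR,BP,GML}, which assumes summable cumulants. However, the estimator makes sense for every series with $k$ moments, and the lag-window of $\Lambda_{\text{opt}}$ is not integrable once $k\ge4$. Can the estimator be trusted when only $k$ moments are assumed? More generally, which functions of the invariant quadratic form make safe kernels?

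We answer the second question for all continuous, compactly supported kernels of order $k\ge5$, and the first for every $k\ge3$. Sample moments are taken circularly throughout. For $k\le6$ the Gabr-Rao estimate is bounded by the $k^{\text{th}}$ absolute sample moment. At a large fixed bandwidth it converges in mean for every stationary function of an i.i.d.\ sequence with $k$ moments. For $k\ge7$, a uniformly small mixing noise can be added to any stationary series so that the estimate at the origin is almost surely unbounded.

The main result is a theorem in harmonic analysis. Let $T_h$ be the $k$-linear Fourier multiplier on $\bR^n$ with radial symbol $h(|\xi_1|^2+\cdots+|\xi_k|^2)$, and put
\[
\gamma=\frac{n(k-2)}2,\qquad q_n=2+\frac{4(n+3)}{(n+1)(n+2)} .
\]
Suppose $q_n<p_j<\infty$ and $\sum1/p_j=1$. Theorem \ref{thm:main} states that, for a fixed bump function $\varphi$,
\[
\|T_h\|_{L^{p_1}\times\cdots\times L^{p_k}\to L^1}\ \approx\ \sup_{\rho>0}\ \sup_{\tau\in\bR}\ (1+|\tau|)^{\gamma}\,\bigl|[\varphi\,h(\rho\,\cdot)]^{\wedge}(\tau)\bigr| .
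\]
No smoothness or support condition is imposed on $h$. Such exponents exist for $k\ge5$ when $n=1$, for $k\ge4$ when $n=2,3$, and for $k\ge3$ when $n\ge4$. The equivalence is false when $n(k-2)\le2$, so among pairs with $k\ge3$ only $(n,k)=(3,3)$ is left undecided.

This is a multilinear counterpart of the theorem of Heo, Nazarov and Seeger \cite{HNS}, which characterizes radial multipliers of $L^p(\bR^d)$ for $d\ge4$ and $1<p<(2d-2)/(d+1)$. We know of no earlier characterization in the multilinear setting. The closest work is that of Honz\'ik and Male\v{c}ek \cite{HM}, who give a sufficient Sobolev condition for radial bilinear multipliers from $L^2\times L^2$ to $L^1$. They expand the symbol into products of Schr\"odinger multipliers, as do Grafakos and Li \cite{GL}. We use that expansion, together with a splitting of frequencies similar to the one in \cite{HM}.

The special symbols $(1-|\xi|^2)_+^\delta$ have been studied by other methods in \cite{BGSY,JLV,Shuin,HLZ}. For $n\ge2$ and our exponents, the sufficient condition of \cite{HLZ} for almost everywhere convergence reads $\delta>\gamma-1$ when all $p_j\ge2n/(n-1)$. Thus the number $\gamma-1$ is not new for $n\ge2$. We show that it is the exact threshold for boundedness, that the threshold itself is attained, and that both facts hold for $n=1$, where the formula of \cite{HLZ} would give an index larger by one.

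Section 2 defines the estimator and stability. Section 3 introduces the multiplier and proves that the condition is necessary. Sufficiency is prepared for one frequency scale in Section 4 and proved in general in Section 5. Section 6 returns to time series, and Section 7 treats the Riesz and Gabr-Rao kernels.

\section{Stationarity and Stability}

Fix $k\ge3$. We write frequencies as points of $H=\{\bm\omega\in\bR^k:\sum\omega_j=0\}$, with coordinates $\omega_1,\ldots,\omega_{k-1}$. The group $S_k$ then acts by permuting the $k$ entries, and the quadratic form of \cite{Berg} is $|\bm\omega|^2/2$. An \emph{elliptical kernel} is a function
\[
\Lambda(\bm\omega)=h(|\bm\omega|^2),
\]
where $h$ is real and continuous on $[0,\infty)$ and vanishes on $[1,\infty)$. Its lag-window is $\lambda(\bm t)=\int\Lambda(\bm\omega)e^{i\bm t\cdot\bm\omega}\,d\bm\omega$, for $\bm t\in\bR^{k-1}$. The normalization $\lambda(\bm0)=1$ plays no role below.

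Given real data $X_1,\ldots,X_N$, extend them periodically and let $\widehat C$ be the resulting sample auto-cumulant function. The estimator with bandwidth $M\ge1$ is
\[
\hat f_N(\bm\omega)=\frac1{(2\pi)^{k-1}}\sum_{\bm t\in\bZ^{k-1}}\lambda(\bm t/M)\,\widehat C(\bm t)\,e^{-i\bm t\cdot\bm\omega},
\]
summed in the sense of Fej\'er. It has a finite expression in the frequency domain. For $N$-periodic complex sequences $x_1,\ldots,x_k$, let $d_j(\nu)=N^{-1}\sum_{t=1}^Nx_j(t)e^{-i\nu t}$ and
\begin{equation}\label{eq:F}
F_N(x_1,\ldots,x_k;\bm\omega)=M^{k-1}\!\!\sum_{\bm\nu\in H\cap(2\pi\bZ/N)^k}\!\!\Lambda\bigl(M(\bm\nu-\bm\omega)\bigr)\,c(\bm\nu)\prod_{j=1}^kd_j(\nu_j).
\end{equation}
Here $c(\bm\nu)$ is the sum of $(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!$ over those partitions $\mathcal P$ of $\{1,\ldots,k\}$ in which every block has frequency sum in $2\pi\bZ$. By Poisson summation, $\hat f_N(\bm\omega)=F_N(X,\ldots,X;\bm\omega)$.

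We call the kernel \emph{stable} if there is a constant $C$, independent of $N$, $M$, $\bm\omega$ and the sequences, such that
\begin{equation}\label{eq:stable}
|F_N(x_1,\ldots,x_k;\bm\omega)|\le CM^{k-1}\prod_{j=1}^k\Bigl(\frac1N\sum_{t=1}^N|x_j(t)|^k\Bigr)^{1/k}.
\end{equation}
For a stable kernel and a stationary series, $\E|\hat f_N(\bm\omega)|\le CM^{k-1}\E|X_0|^k$. By multilinearity, a small change in the data also causes only a small change in the estimate, uniformly in $N$. When $\lambda$ is integrable, stability follows from H\"older's inequality. Otherwise it depends on cancellation.

\section{The Fourier Transform}

We now work on $\bR^n$; time series correspond to $n=1$. Write $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$ and $\br\tau=1+|\tau|$. Implicit constants may depend on $n$, $k$, the exponents and fixed bump functions.

Let $h$ be any bounded measurable function on $(0,\infty)$. For Schwartz functions $g_1,\ldots,g_k$ define
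\begin{align*}
T_h(g_1,\ldots,g_k)(x)&=(2\pi)^{-nk}\int_{\bR^{nk}}h(|\xi|^2)\prod_j\hat g_j(\xi_j)e^{ix\cdot\xi_j}\,d\xi,\\
\Gamma_h(g_1,\ldots,g_k)&=(2\pi)^{-n(k-1)}\int_{\sum\xi_j=0}h(|\xi|^2)\prod_j\hat g_j(\xi_j)\,d\xi_1\cdots d\xi_{k-1}.
\end{align*}
The Fourier transform of $T_h(g_1,\ldots,g_k)$ is continuous and equals $\Gamma_h(g_1,\ldots,g_k)$ at the origin. Given exponents with $\sum1/p_j=1$, let $\|T_h\|$ and $\|\Gamma_h\|$ be the norms of these maps from $L^{p_1}\times\cdots\times L^{p_k}$ to $L^1$ and to $\mathbb C$. Then $\|\Gamma_h\|\le\|T_h\|$, and neither norm changes when $h$ is dilated.

Fix a nonnegative $\varphi\in C_c^\infty((1/16,1))$ with $\sum_{\ell\in\bZ}\varphi(4^{-\ell}s)=1$ for $s>0$. Set
\[
h_\rho(s)=\varphi(s)h(\rho s),\qquad \|h\|_*=\sup_{\rho>0}\sup_{\tau\in\bR}\br\tau^{\gamma}|\hat h_\rho(\tau)|,\qquad\gamma=\frac{n(k-2)}2 .
\]

The quadratic form enters through the factorization $e^{i\tau|\xi|^2}=\prod_je^{i\tau|\xi_j|^2}$. Let $U_\tau$ be the Schr\"odinger group, with multiplier $e^{i\tau|\xi|^2}$ on $\bR^n$. For $\Psi\in C_c^\infty(\bR^n)$, let $K_\tau$ be the function with Fourier transform $\Psi(\xi)e^{i\tau|\xi|^2}$. Stationary phase and integration by parts give, for every $A$,
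\begin{equation}\label{eq:K}
|K_\tau(x)|\lesssim\br\tau^{-n/2}\bigl(1+|x|/\br\tau\bigr)^{-A},\qquad
|K_\tau(x)|\lesssim|x|^{-A}\ \text{ if }|x|\ge C_0\br\tau .
\end{equation}
Thus $K_\tau$ is a chirp of length $\br\tau$. Testing on chirps gives a necessary condition.

\begin{theorem}\label{thm:nec}
For all $n\ge1$, $k\ge3$ and $1\le p_j\le\infty$ with $\sum1/p_j=1$, we have $\|h\|_*\lesssim\|\Gamma_h\|$.
\end{theorem}

\begin{proof}
Let $e$ be a unit vector. Choose nonnegative $\psi_1,\ldots,\psi_k\in C_c^\infty(\bR^n)$, the first $k-1$ of them supported in $\{\xi\cdot e>0\}$. Require $\prod\psi_j(\xi_j)>0$ at every point $\xi=r(e,\ldots,e,-(k-1)e)$ with $r>0$ and $1/16\le|\xi|^2\le1$. Put
\begin{equation}\label{eq:chirp}
\hat g_j(\xi)=\psi_j(\xi)e^{-i\tau|\xi|^2}.
\end{equation}
Polar coordinates on the subspace $\sum\xi_j=0$ give
\[
\Gamma_{h(\rho\,\cdot)}(g_1,\ldots,g_k)=\int w(s)h(\rho s)e^{-i\tau s}\,ds ,
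\]
where $w\in C_c^\infty((0,\infty))$ is fixed and positive on $[1/16,1]$. By \eqref{eq:K}, $\prod\|g_j\|_{p_j}\lesssim\br\tau^{n-nk/2}=\br\tau^{-\gamma}$. Hence
\[
I(\rho,\tau):=\br\tau^\gamma\,|\Gamma_{h(\rho\,\cdot)}(g_1,\ldots,g_k)|\lesssim\|\Gamma_h\| .
\]
Multiplying by $\varphi/w\in C_c^\infty$ convolves the Fourier transform with a Schwartz function. So for each $\rho$,
\begin{equation}\label{eq:I}
\sup_\tau\br\tau^\gamma|\hat h_\rho(\tau)|\lesssim\sup_\tau I(\rho,\tau). \qedhere
\end{equation}
\end{proof}

\section{The Case of One Scale}

For the converse we must show that one function cannot resemble chirps of many different lengths at once. This is the content of the next theorem. It is related to the local smoothing estimates of Rogers \cite{Rogers} and Rogers and Seeger \cite{RS}, which concern all frequencies and bounded times. Here the frequency is bounded and all times are summed without loss. The use of almost orthogonality between lengths follows the spirit of \cite{HNS}.

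We quote two results. The first is the inequality of Strichartz \cite{Str},
\begin{equation}\label{eq:Str}
\|U_\tau g\|_{L^{q_S}(\bR^{n+1})}\lesssim\|g\|_2,\qquad q_S=2+4/n .
\end{equation}
The second is the extension theorem of Fefferman and Zygmund \cite{Zyg} for $n=1$ and of Tao \cite{Tao} for $n\ge2$. If $G$ is supported in a fixed ball, then
\begin{equation}\label{eq:ext}
\Bigl\|\int e^{i(z\cdot\eta+v|\eta|^2)}G(\eta)\,d\eta\Bigr\|_{L^{q}(dz\,dv)}\lesssim\|G\|_\infty,\qquad q>\frac{2(n+3)}{n+1}.
\end{equation}

Write $S_\tau g=K_\tau*g$. For $R=1,2,4,\ldots$ let $J_R=\{\tau:R\le\br\tau<2R\}$. A \emph{box of size $R$} is a set $B=Q\times J_R$, where $Q$ is a dyadic cube of side $R$. The boxes partition $\bR^{n+1}$. Put $w_Q(y)=(1+|y-c_Q|/R)^{-n-1}$, where $c_Q$ is the center of $Q$.

Estimates for $S_\tau$ can be localized to boxes. If $\|S_\tau g\|_{L^q(\bR^n\times J_R)}\le C_R\|g\|_a$ for all $g$, with $C_R\ge1$ and $a<\infty$, then
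\begin{equation}\label{eq:loc}
\|S_\tau g\|_{L^q(B)}\lesssim C_R\Bigl(\int|g|^aw_Q\Bigr)^{1/a}.
\end{equation}
To see this, apply the hypothesis to the part of $g$ in a large fixed multiple of $Q$. By the second bound in \eqref{eq:K}, the remaining part contributes at most $C_AR^{-A}(\int|g|^aw_Q)^{1/a}$ at each point of $B$, for every $A$.

\begin{theorem}\label{thm:one}
If $q_n<p<\infty$, then
\[
\int_{\bR}\br\tau^{-n(p/2-1)}\|S_\tau g\|_p^p\,d\tau\lesssim\|g\|_p^p .
\]
\end{theorem}

\begin{proof}
Suppose first that $g\in L^2$ and $|g|\le1$. By \eqref{eq:K}, $|S_\tau g|\le C_1R^{n/2}$ on boxes of size $R$. For $0<\alpha\le C_1$ and a box $B$ of size $R$, define
\[
E_B=\{(x,\tau)\in B:|S_\tau g(x)|>\alpha R^{n/2}\},\qquad d_B=|E_B|,\qquad m_B=R^nd_B^{\,\theta},
\]
where $\theta=2/q_S=n/(n+2)$. Fix an exponent $q$ as in \eqref{eq:ext}.

\emph{Step 1: a bound for each box.} We claim that $\|S_\tau g\|_{L^q(B)}\lesssim R^{n/2}$. This is clear for $R=1$. For $R\ge2$, translate so that $c_Q=0$. As in the proof of \eqref{eq:loc}, we may assume $g$ is supported in a fixed multiple of $Q$. The explicit kernel of $U_\tau$ gives
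\[
|U_\tau g(x)|=\frac{cR^n}{|\tau|^{n/2}}\Bigl|\int e^{i(z\cdot\eta+v|\eta|^2)}g(R\eta)\,d\eta\Bigr|,\qquad z=\frac{Rx}{2\tau},\quad v=-\frac{R^2}{4\tau}.
\]
On $\bR^n\times J_R$ the map $(x,\tau)\mapsto(z,v)$ is injective, with Jacobian comparable to $1$. Also $S_\tau g=K_0*U_\tau g$ with $K_0\in L^1$. So the claim follows from \eqref{eq:ext}. By Chebyshev's inequality,
\[
d_B\le D:=C\alpha^{-q},
\]
where $C$ is chosen so that $D\ge1$.

\emph{Step 2: a bound for each size.} By \eqref{eq:Str} and \eqref{eq:loc}, $\alpha^2m_B\lesssim\int|g|^2w_Q$. Therefore, for every $R$,
\begin{equation}\label{eq:size}
\sum_{B\text{ of size }R}m_B\lesssim\alpha^{-2}\|g\|_2^2 .
\end{equation}

\emph{Step 3: all large sizes together.} Let $R_0=D^{2\theta/n}$, and consider any finite family of boxes with $d_B>0$ and size at least $R_0$. Put
\[
\Phi_B(y)=R^{n/2}d_B^{\,\theta-1}\int_{E_B}\frac{S_\tau g(x)}{|S_\tau g(x)|}\,\overline{K_\tau(x-y)}\,dx\,d\tau .
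\]
Then $\int g\overline{\Phi_B}\ge\alpha m_B$. The dual of \eqref{eq:Str} gives
\[
\|\Phi_B\|_2^2\lesssim R^nd_B^{\,2\theta-2}\,d_B^{\,2-\theta}=m_B .
\]
Let $B$ and $B'$ have sizes $R\le R'$. If $\widetilde K_\tau$ is the kernel built from $|\Psi|^2$ in place of $\Psi$, then
\[
\Bigl|\int\Phi_B\overline{\Phi_{B'}}\Bigr|\le(RR')^{n/2}D^\theta d_{B'}^{\,\theta}\sup_{(x,\tau)\in B,\ (x',\tau')\in B'}|\widetilde K_{\tau'-\tau}(x'-x)| .
\]
Call the boxes neighbors if $R'\le2R$ and $\dist(Q,Q')\le C_2R'$, where $C_2$ is a large constant. Each box has boundedly many neighbors, so by Cauchy-Schwarz these pairs contribute $O(\sum m_B)$ to $\|\sum\Phi_B\|_2^2$.

For any other pair, either $R'\ge4R$, in which case $\br{\tau'-\tau}\approx R'$, or the second bound in \eqref{eq:K} applies. In both cases the supremum is
\[
\lesssim R'^{-n/2}\bigl(1+\dist(Q,Q')/R'\bigr)^{-n-1}.
\]
Fix $B'$ and sum over such boxes $B$ of size $R$. The total is
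\[
\lesssim R^{n/2}D^\theta d_{B'}^{\,\theta}\,(R'/R)^n=R^{-n/2}D^\theta m_{B'} .
\]
The sum of this over dyadic $R\ge R_0$ is $O(m_{B'})$. Hence $\|\sum\Phi_B\|_2^2\lesssim\sum m_B$, and
\[
\alpha\sum m_B\lesssim\|g\|_2\Bigl(\sum m_B\Bigr)^{1/2}.
\]
Thus the bound in \eqref{eq:size} holds for all sizes $R\ge R_0$ together.

\emph{Step 4: conclusion.} There are $O(\log(2+1/\alpha))$ sizes below $R_0$. Combining the three steps,
\[
\sum_BR^nd_B\le D^{1-\theta}\sum_Bm_B\lesssim\alpha^{-2-2q/(n+2)}\log(2+1/\alpha)\,\|g\|_2^2 .
\]
As $q$ decreases to $2(n+3)/(n+1)$, the number $2+2q/(n+2)$ decreases to $q_n$. Choose $q$ so that it is less than $p$, multiply by $\alpha^{p-1}$, and integrate over $0<\alpha\le C_1$. This gives
\[
\iint\bigl|\br\tau^{-n/2}S_\tau g(x)\bigr|^p\,\br\tau^n\,dx\,d\tau\lesssim\|g\|_2^2 .
\]
So the linear map $g\mapsto\br\tau^{-n/2}S_\tau g$ is of restricted type $(p,p)$ for every $p>q_n$, with respect to the measure $\br\tau^n\,dx\,d\tau$. Marcinkiewicz interpolation gives strong type for every such $p$, which is the assertion.
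\end{proof}

\section{The General Case}

An arbitrary $h$ has pieces at all frequency scales, and these must also be summed without loss.

\begin{theorem}\label{thm:main}
Let $q_n<p_j<\infty$ and $\sum_{j=1}^k1/p_j=1$. For every bounded measurable $h$,
\[
\|T_h\|\approx\|\Gamma_h\|\approx\|h\|_* .
\]
In particular, if one of these quantities is finite, then so are the others.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:nec}, it suffices to bound $T_h$ when $\|h\|_*\le1$. Put $\beta_j=n/2-(n+1)/p_j$. Since $q_n>2+2/n$,
\begin{equation}\label{eq:beta}
\beta_j>0,\qquad\sum_j\beta_j=\gamma-1,\qquad p_j\beta_j+1=n(p_j/2-1).
\end{equation}
In particular $\gamma>1$.

Let $\psi$ be a smooth radial function with $0\le\psi\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $P_\ell$ have multiplier $\psi(2^{-\ell}\xi)$, and let $\Delta_\ell=P_\ell-P_{\ell-1}$. The Hardy-Littlewood maximal operator is denoted by $\cM$.

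\emph{Decomposition.} Let $T_\ell$ have symbol $\varphi(4^{-\ell}|\xi|^2)h(|\xi|^2)$. Then $T_h=\sum_\ell T_\ell$ pointwise, so by Fatou's lemma it is enough to bound finite sums uniformly. Fix integers $b,m$ with $2^b\ge8\sqrt k$ and $2^m\ge k2^{b+2}$. The operator $T_\ell$ is unchanged if $P_\ell$ is applied to every argument, and it vanishes if $P_{\ell-b}$ is applied to every argument. Fourier inversion therefore gives
\begin{equation}\label{eq:Tl}
T_\ell(g_1,\ldots,g_k)=\int a_\ell(\tau)\Bigl[\prod_jUP_\ell g_j-\prod_jUP_{\ell-b}g_j\Bigr]d\tau,
\end{equation}
where $U=U_{4^{-\ell}\tau}$ and $|a_\ell(\tau)|\le\br\tau^{-\gamma}$.

For $\tau\in J_R$ with $R=2^i$, put $L=P_{\ell-i-m}$ and write
\[
P_\ell=L+\sum_{0\le r<i+m}\Delta_{\ell-r},\qquad P_{\ell-b}=L+\sum_{b\le r<i+m}\Delta_{\ell-r}.
\]
Expand both products in \eqref{eq:Tl}. Call the $j$th factor \emph{low} if it contains $L$, and \emph{high} otherwise. The two terms with no high factor cancel. We group the other terms by the set $S$ of high indices.

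\emph{Four estimates.} First, by Theorem \ref{thm:one} and dilation, every $G$ with spectrum in $\{|\xi|\le2^{\ell+1}\}$ satisfies
\begin{equation}\label{eq:e1}
\int\br\tau^{-p_j\beta_j-1}\|UG\|_{p_j}^{p_j}\,d\tau\lesssim\|G\|_{p_j}^{p_j}.
\end{equation}

Second, fix $R$. Let $Q$ be a dyadic cube of side $\varrho=2^{-\ell}R$, and let $A_\ell$ be convolution with $\varrho^{-n}(1+|y|/\varrho)^{-n-1}$. For $G$ as above and $2\le\sigma\le p_j$,
\begin{equation}\label{eq:e2}
\Bigl(\frac1{R|Q|}\int_{J_R}\int_Q|UG|^\sigma\Bigr)^{1/\sigma}\lesssim R^{\beta_j}\inf_Q\bigl(A_\ell|G|^\sigma\bigr)^{1/\sigma}.
\end{equation}
Indeed, the norm of $g\mapsto S_\tau g$ from $L^\sigma$ to $L^\sigma(\bR^n\times J_R)$ is $O(R^{1/2})$ for $\sigma=2$ and $O(R^{\beta_j+1/p_j})$ for $\sigma=p_j$. By interpolation it is $O(R^{\beta_j+1/\sigma})$ in between. Now apply \eqref{eq:loc} and dilate. For $\sigma=2$ the factor $R^{\beta_j}$ may be omitted.

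Third, for $\tau\in J_R$ the kernel of $UL$ is a Schwartz bump at scale $2^m\varrho$, with uniform bounds. Hence
\begin{equation}\label{eq:e3}
\sup_Q|ULg|\lesssim\inf_Q\cM g .
\end{equation}

Fourth, $A_\ell u\lesssim\cM u$ for $u\ge0$. By duality, $\|\sum A_\ell u_\ell\|_a\lesssim\|\sum u_\ell\|_a$ for $u_\ell\ge0$ and $1\le a<\infty$. Taking $a=p_j/\sigma$ and using the Littlewood-Paley inequality, we get
\begin{equation}\label{eq:e4}
\Bigl\|\Bigl(\sum_\ell A_\ell|\Delta_{\ell-r}g|^\sigma\Bigr)^{1/\sigma}\Bigr\|_{p_j}\lesssim\|g\|_{p_j},\qquad2\le\sigma\le p_j,
\end{equation}
uniformly in $r$ and $R$.

\emph{Terms in which all factors are high.} The piece $\Delta_{\ell-r}$ occurs only when $\br\tau\ge2^{r-m}$. We claim that
\begin{equation}\label{eq:gain}
\int_{\br\tau\ge2^{r-m}}\br\tau^{-p_j\beta_j-1}\|U\Delta_{\ell-r}g\|_{p_j}^{p_j}\,d\tau\lesssim2^{-rp_j\beta_j}\|\Delta_{\ell-r}g\|_{p_j}^{p_j}.
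\end{equation}
For $|\tau|\le4^r$, the operator $U$ is uniformly bounded in $L^{p_j}$ on the frequency band of $\Delta_{\ell-r}$, and we simply integrate the weight. For $|\tau|>4^r$, substitute $\tau=4^r\tau'$ and use \eqref{eq:e1} with $\ell-r$ in place of $\ell$. This gives the better factor $4^{-rp_j\beta_j}$ and proves the claim.

By \eqref{eq:beta}, $\br\tau^{-\gamma}=\prod_j\br\tau^{-\beta_j-1/p_j}$. Apply H\"older's inequality in $(x,\tau)$, then \eqref{eq:gain}, then H\"older's inequality in $\ell$. The total $L^1$ norm of these terms is
\[
\lesssim\sum_\ell\prod_j\sum_{r\ge0}2^{-r\beta_j}\|\Delta_{\ell-r}g_j\|_{p_j}
\lesssim\prod_j\Bigl(\sum_\ell\|\Delta_\ell g_j\|_{p_j}^{p_j}\Bigr)^{1/p_j}\lesssim\prod_j\|g_j\|_{p_j},
\]
where the last step uses $p_j\ge2$.

\emph{Terms with $2\le|S|<k$.} Since $\sum_{j\in S}1/p_j<1\le|S|/2$, there are $\sigma_j\in[2,p_j]$ with $\sum_{j\in S}1/\sigma_j=1$. Fix $R=2^i$ and the indices $r_j$, $j\in S$. On each set $Q\times J_R$ use H\"older's inequality, \eqref{eq:e2} and \eqref{eq:e3}. The $L^1$ norm of the sum over $\ell$ is
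\[
\lesssim R^{1-\gamma+\sum_{j\in S}\beta_j}\int\sum_\ell\prod_{j\in S}\bigl(A_\ell|\Delta_{\ell-r_j}g_j|^{\sigma_j}\bigr)^{1/\sigma_j}\prod_{j\notin S}\cM g_j\,dx .
\]
By H\"older's inequality in $\ell$ and in $x$, together with \eqref{eq:e4} and \eqref{eq:beta}, this is
\[
\lesssim R^{-\sum_{j\notin S}\beta_j}\prod_j\|g_j\|_{p_j}.
\]
There are at most $(i+m)^k$ choices of the $r_j$, so the sum over $R$ converges.

\emph{Terms with one high factor.} Say $S=\{1\}$, and fix $R$. The contributions of the two products in \eqref{eq:Tl} combine to
\[
W_\ell=\int_{J_R}a_\ell(\tau)\,U(P_\ell-P_{\ell-b})g_1\prod_{j\ge2}ULg_j\,d\tau .
\]
By the choice of $m$, the spectrum of $W_\ell$ lies in $\{2^{\ell-b-1}\le|\xi|\le2^{\ell+2}\}$. Let $\widetilde\Delta_\ell$ be the dilates of a smooth radial annular multiplier, equal to $1$ on these sets, and let $\|u\|_\infty\le1$. For a dyadic cube $Q$ of side $2^{-\ell}R$, put
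\[
u_Q=\Bigl(\frac1{|Q|}\int_Q|\widetilde\Delta_\ell u|^2\Bigr)^{1/2},\qquad
v_Q=\inf_Q\bigl(A_\ell|(P_\ell-P_{\ell-b})g_1|^2\bigr)^{1/2}\prod_{j\ge2}\inf_Q\cM g_j .
\]
Cauchy-Schwarz, \eqref{eq:e2} with $\sigma=2$, and \eqref{eq:e3} give
\[
\Bigl|\int u\sum_\ell W_\ell\Bigr|\lesssim R^{1-\gamma}\sum_Q|Q|\,u_Qv_Q .
\]
The standard Carleson estimate for bounded functions gives $\sum_{Q\subset Q_0}|Q|u_Q^2\lesssim|Q_0|$ for all dyadic $Q_0$, uniformly in $R$. For any sequence with this property, dyadic $H^1$--BMO duality \cite{FJ} yields
\[
\sum_Q|Q|\,u_Qv_Q\lesssim\Bigl\|\Bigl(\sum_Qv_Q^2\,1_Q\Bigr)^{1/2}\Bigr\|_1 .
\]
By H\"older's inequality and \eqref{eq:e4}, the right side is $\lesssim\prod\|g_j\|_{p_j}$. Since $\gamma>1$, the sum over $R$ converges. This completes the proof.
\end{proof}

The values $q_1=14/3$, $q_2=11/3$, $q_3=16/5$ and $q_4=44/15$ give the ranges of $k$ stated in the introduction.

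No such theorem holds when $\gamma\le1$. Let $\chi\in C_c^\infty((0,1))$ with $\chi(1/2)=1$, and consider
\[
h(s)=\chi(s)\int_1^T\cos\bigl(\tau(s-\tfrac12)\bigr)\frac{d\tau}\tau .
\]
Then $\|h\|_*$ is bounded as $T\to\infty$. But testing on narrow frequency bumps gives $\|\Gamma_h\|\ge|h(1/2)|=\log T$.

\section{Return to Time Series}

Now let $n=1$ and $p_1=\cdots=p_k=k$, so that $\gamma=k/2-1$. By a \emph{Bernoulli shift} we mean a series $X_t=G(\ldots,\epsilon_{t-1},\epsilon_t,\epsilon_{t+1},\ldots)$ with $\epsilon_t$ i.i.d. Every such series is strictly stationary and mixing in the ergodic sense.

\begin{theorem}\label{thm:ts}
Let $k\ge3$ and let $\Lambda=h(|\cdot|^2)$ be an elliptical kernel.
\begin{enumerate}
\item[(a)] If $\|\Gamma_h\|<\infty$, then $\Lambda$ is stable.
\item[(b)] Suppose $\|h\|_*=\infty$, and fix $M\ge M_0(k)$. Then $\Lambda$ is not stable. Moreover, for every stationary series $X$ and every $\varepsilon>0$, there is a Bernoulli shift $Y$, independent of $X$ and with $|Y_t|\le\varepsilon$, such that the estimator computed from $X+Y$ satisfies
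\[
\limsup_{N\to\infty}|\hat f_N(\bm0)|=\infty\quad\text{almost surely.}
\]
\end{enumerate}
Consequently, for $k\ge5$ the kernel is stable if and only if $\|h\|_*<\infty$.
\end{theorem}

\begin{proof}
(a) This is a transference argument of de Leeuw's type \cite{dL}. With $\psi$ as in Section 5, let
\[
G_j(y)=\sum_{\nu\in2\pi\bZ/N}d_j(\nu)\,\psi\bigl(M(\nu-\omega_j)\bigr)e^{i(\nu-\omega_j)y}.
\]
By Poisson summation,
\[
|G_j(y)|\le\sum_{t\in\bZ}|x_j(t)|\,M^{-1}\bigl|\check\psi((y-t)/M)\bigr| .
\]
So the mean of $|G_j|^k$ over a period is $\lesssim N^{-1}\sum_{t=1}^N|x_j(t)|^k$, uniformly in $M\ge1$.

Take a nonzero Schwartz function $\chi\ge0$ with compact spectrum. Apply the bound for $\Gamma_{h(M^2\cdot)}$ to the functions $G_j(y)\chi(y/T)$, divide by $T\int\chi^k$, and let $T\to\infty$. Since $h$ is continuous, we obtain \eqref{eq:stable} with $c(\bm\nu)$ replaced by $1$.

Finally, fix a partition. Shift the sequences in each block by a common amount, and average these amounts independently over $\{1,\ldots,N\}$. This inserts the indicator that every block sum lies in $2\pi\bZ$, and it does not change the norms. Summing over partitions proves \eqref{eq:stable}.

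(b) Since $h_\rho=0$ for $\rho\ge16$, inequality \eqref{eq:I} shows that $I(\rho,\tau)$ is unbounded for $\rho<16$. Let $g_j$ be the chirps \eqref{eq:chirp}, with $e=1$, and put
\[
G_j(y)=\br\tau^{1/2}g_j(\sqrt\rho\,y/M),\qquad D=\lceil\br\tau M/\sqrt\rho\,\rceil .
\]
Choose $M_0(k)\ge k$ so large that every $G_j$ has spectrum in $(-1/k,1/k)$. The spectra of $G_1,\ldots,G_{k-1}$ lie in $(0,1/k)$. By \eqref{eq:K} and scaling,
\[
|G_j(y)|\lesssim(1+|y|/D)^{-2},\qquad D^{-1}|\Gamma_{h(M^2\cdot)}(G_1,\ldots,G_k)|\approx I(\rho,\tau).
\]

Let $N=\kappa D$ with $\kappa$ an integer. Take independent random signs $\zeta_{j,u}$ for $j<k$ and $u$ modulo $\kappa$, and set $\zeta_{k,u}=\prod_{j<k}\zeta_{j,u}$. The sequences
\[
x_j(t)=\sum_{u\in\bZ}\zeta_{j,u}\,G_j(t-uD)
\]
are $N$-periodic and bounded by a constant depending only on $k$. For $|\nu|\le\pi$,
\[
d_j(\nu)=N^{-1}\hat G_j(\nu)\sum_{u=1}^\kappa\zeta_{j,u}e^{-iuD\nu}.
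\]
Take $\bm\omega=\bm0$ in \eqref{eq:F}. Every nontrivial partition has a block that omits $k$, and in each nonzero term the frequency sum of that block lies in $(0,1)$. Hence $c(\bm\nu)=1$ in all such terms. Also, $\E\prod_j\zeta_{j,u_j}$ is $1$ if all the $u_j$ agree and $0$ otherwise. Therefore, as $\kappa\to\infty$,
\[
\E F_N(x_1,\ldots,x_k;\bm0)=\frac{M^{k-1}\kappa}{N^k}\sum_{\bm\nu}\Lambda(M\bm\nu)\prod_j\hat G_j(\nu_j)\longrightarrow\frac{M^{k-1}}D\,\Gamma_{h(M^2\cdot)}(G_1,\ldots,G_k).
\]
Thus $F_N(\,\cdot\,;\bm0)$ takes arbitrarily large values on uniformly bounded sequences, and $\Lambda$ is not stable.

The form $F_N(\,\cdot\,;\bm0)$ is symmetric. Separating real and imaginary parts and polarizing, we find real sequences $y_l$ of period $N_l$, for $l\ge1$, such that
\[
|y_l|\le1,\qquad|F_{N_l}(y_l,\ldots,y_l;\bm0)|\ge l\,(4^l/\varepsilon)^k .
\]
Necessarily $N_l\to\infty$.

For each $l$, mark the integers independently with probability $2^{-l}/N_l$. Let $Z^{(l)}_t$ be the time elapsed at $t$ since the latest mark, and set $Y_t^{(l)}=y_l(Z_t^{(l)})$. With probability at least $1-2^{-l}$, the sample $Y^{(l)}_1,\ldots,Y^{(l)}_{N_l}$ is a cyclic shift of $y_l$. Such a shift does not change the estimator. Let
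\[
Y=\varepsilon\sum_l2^{-l}\vartheta_lY^{(l)},
\]
where the $\vartheta_l$ are uniform on $[0,1]$, and where $X$, the $\vartheta_l$ and the marks are all independent.

Given all the other variables, the estimate $\hat f_{N_l}(\bm0)$ for $X+Y$ is a polynomial in $\vartheta_l$ of degree at most $k$. On the event just described, the coefficient of $\vartheta_l^k$ has modulus at least $l2^{lk}$. The polynomial can then have modulus at most $l$ only within distance $2^{-l}$ of one of its $k$ roots. Hence
\[
\Pr\bigl(|\hat f_{N_l}(\bm0)|\le l\bigr)\le(2k+1)2^{-l}.
\]
By Borel-Cantelli, $|\hat f_{N_l}(\bm0)|\to\infty$ almost surely. By Fubini's theorem, this remains true for some deterministic choice of the $\vartheta_l$. For that choice $Y$ is a Bernoulli shift bounded by $\varepsilon$.

The last assertion follows from (a), (b) and Theorem \ref{thm:main}, since $5>q_1$.
\end{proof}

\section{Examples}

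For the Riesz profile $h(s)=(1-s)_+^\delta$, we have $\hat h_\rho(\tau)=O(\br\tau^{-1-\delta})$ uniformly in $\rho$. This order is exact when $\varphi(1/\rho)\ne0$. Theorems \ref{thm:main} and \ref{thm:ts} therefore give the following.

\begin{corollary}\label{cor:riesz}
Let $q_n<p_j<\infty$, $\sum1/p_j=1$ and $\delta\ge0$. The $k$-linear Bochner-Riesz operator with symbol $(1-|\xi|^2)_+^\delta$ maps $L^{p_1}\times\cdots\times L^{p_k}$ into $L^1(\bR^n)$ if and only if
\[
\delta\ge\frac{n(k-2)}2-1 .
\]
For $k\ge5$ and $\delta>0$, the kernel $(1-|\bm\omega|^2)_+^\delta$ is stable if and only if $\delta\ge k/2-2$.
\end{corollary}

The Gabr-Rao kernel is the case $\delta=1$. It can be settled in every order.

\begin{corollary}\label{cor:GR}
Let $k\ge3$. The multiplier $(1-|\xi|^2)_+$ maps $L^k\times\cdots\times L^k$ into $L^1(\bR^n)$ if and only if $n(k-2)\le4$. For time series, fix $M\ge M_0(k)$.
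\begin{enumerate}
\item[(a)] If $k\le6$, then $\Lambda_{\mathrm{opt}}$ is stable. For every Bernoulli shift with $\E|X_0|^k<\infty$ and auto-cumulant function $C$, the series
\begin{equation}\label{eq:target}
\frac1{(2\pi)^{k-1}}\sum_{\bm t\in\bZ^{k-1}}\lambda_{\mathrm{opt}}(\bm t/M)\,C(\bm t)\,e^{-i\bm t\cdot\bm\omega}
\end{equation}
is the Fourier series of a continuous function. At each $\bm\omega$, the estimate $\hat f_N(\bm\omega)$ converges in mean to the value of this function.
\item[(b)] If $k\ge7$, then $\Lambda_{\mathrm{opt}}$ is not stable, and $|\hat f_N(\bm0)|$ is almost surely unbounded for some bounded Bernoulli shift.
\end{enumerate}
\end{corollary}

\begin{proof}
If $n(k-2)>4$, then $\|h\|_*=\infty$, and Theorems \ref{thm:nec} and \ref{thm:ts}(b) give the negative assertions.

Suppose $n(k-2)\le4$, that is, $k\le q_S$. Cutting off $(1-s)_+$ smoothly on the negative axis gives
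\[
(1-s)_+=\int a(\tau)e^{i\tau s}\,d\tau\quad(s\ge0),\qquad|a(\tau)|\lesssim\br\tau^{-2}.
\]
Taking $\Psi=\psi$, we have $T_h(g_1,\ldots,g_k)=\int a(\tau)\prod_jS_\tau g_j\,d\tau$. By H\"older's inequality it suffices to prove
\[
\int\br\tau^{-2}\|S_\tau g\|_k^k\,d\tau\lesssim\|g\|_k^k .
\]
For $k=q_S$ this is Theorem \ref{thm:one}, since $q_S>q_n$. For $k<q_S$, interpolating between $L^2$ and $L^{q_S}$ gives $\int_{J_R}\|S_\tau g\|_k^k\,d\tau\lesssim R^{\mu}\|g\|_k^k$ with $\mu<2$, and we sum over $R$. Stability now follows from Theorem \ref{thm:ts}(a).

It remains to prove convergence. Suppose first that the Bernoulli shift $X$ is bounded and depends on finitely many innovations. Let $V_j^\tau$ be the circularly filtered sample whose transfer function, for $|\nu-\omega_j|\le\pi$, is
\[
\psi\bigl(M(\nu-\omega_j)\bigr)e^{i\tau M^2(\nu-\omega_j)^2}.
\]
Since $M\ge k$, formula \eqref{eq:F} becomes
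\[
\hat f_N(\bm\omega)=M^{k-1}\int a(\tau)\,\widehat{\operatorname{cum}}(V_1^\tau,\ldots,V_k^\tau)\,d\tau ,
\]
where $\widehat{\operatorname{cum}}$ is the sample joint cumulant. We may center $X$ without changing this cumulant. The filter weights have $\ell^2$ norm at most $1$, so the Marcinkiewicz-Zygmund inequality, applied on residue classes, bounds $\E|V_j^\tau(t)|^k$ uniformly in $\tau$, $t$ and $N$. For fixed $\tau$ the filters are absolutely summable, and the sample cumulant converges in mean by the ergodic theorem. Dominated convergence in $\tau$ shows that $\hat f_N(\bm\omega)$ converges in mean to \eqref{eq:target}, which is here a finite sum.

A general Bernoulli shift with $k$ moments is an $L^k$ limit of series of this kind, built on the same innovations. By \eqref{eq:stable}, their estimators approximate $\hat f_N(\bm\omega)$ in mean, uniformly in $N$ and $\bm\omega$. Their limits therefore converge uniformly in $\bm\omega$ to a continuous function. Cumulants of order $k$ are continuous in $L^k$, so this function has Fourier series \eqref{eq:target}.
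\end{proof}

The lag-window $\lambda_{\text{opt}}$ decays like $|\bm t|^{-(k+2)/2}$ in $k-1$ variables. So in orders $4$, $5$ and $6$ the kernel is stable although its window is not integrable, and order $6$ lies exactly at the threshold.

As a last example, take a nonzero $\chi\in C_c^\infty((0,1))$ and compare the profiles
\[
\chi(s)\cos(Ts)\qquad\text{and}\qquad\chi(s)\cos(T\sqrt s).
\]
For large $T$ they have comparable Sobolev norms of each order. By stationary phase, however, their norms $\|\cdot\|_*$ are of order $T^\gamma$ and $T^{\gamma-1/2}$. Hence, in the range of Theorem \ref{thm:main}, no Sobolev norm of the symbol is equivalent to $\|T_h\|$. The criterion depends on taking the Fourier transform in the invariant quadratic form itself, and not in its square root.

\section{Conclusions}

The quadratic form singled out by the symmetric group turns an elliptical kernel estimator into an average of products of Schr\"odinger evolutions. In orders $k\ge5$, this reduces stability to a decay condition on a one-dimensional Fourier transform. The Gabr-Rao kernel is stable through order six. Beyond that order, the least Riesz exponent that restores stability is $k/2-2$. This does not conflict with the variance optimality in \cite{Berg}, which is relevant when cumulants are summable.

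We have not characterized the stable elliptical kernels of orders three and four. The multiplier theorem also remains open here for $(n,k)=(3,3)$, for exponents $p_j\le q_n$, and for target spaces other than $L^1$.

\end{document}
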